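\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\SROI}{\mathcal{SROI}}
\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\sn}[1]{\textit{#1}}

\title{\bfseries\Large Consistency under Hypothetical Insertions:\\
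A Dichotomy under SETH for $\SROI$ Ontologies\\ and Finite Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abduction and planning over a knowledge graph put one question to a reasoner many times: is the graph still consistent if these few assertions are added? We determine when the cost of the answer can be made independent of the size of the graph. Fix an ontology in $\SROI$, that is, $\SROIQ$ without number restrictions, and a finite vocabulary for assertions other than equalities. An ABox with $N$ assertions is indexed in polynomial time, and a query inserts $k$ further assertions. We prove that exactly one of two cases holds, and that it is decidable which. In the first case, randomised preprocessing builds an index that, with high probability, answers all queries correctly in word-RAM time polynomial in $k$ and independent of $N$. In the second case, no index achieves query time $f(k)N^{1-\varepsilon}$, for any function $f$ and any $\varepsilon>0$, unless the randomised Strong Exponential Time Hypothesis (SETH) fails, even for branching programs. The same dichotomy holds for every finite constraint language on a finite domain, where the first case is that the core has an edge polymorphism (few subpowers). The algorithm rests on a local--global theorem for such languages: every projection of the solution set can be reconstructed from projections of bounded arity and from linearly many permutation groups, which are chosen before the projection is known.
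\end{abstract}

\section{Introduction}
\label{sec:intro}

A search procedure that works over a large knowledge graph rarely changes much of it. To test a hypothesis, it adds a few assertions and checks consistency. To test an entailment, it adds the negated assertion and checks again. The tools of Sharafi and Shahbazi \cite{source} for abduction and planning are built from such calls. They propose \emph{layered copies}, their ability (B9), in which all search nodes share one main knowledge base and each node stores only what it has inserted. They leave a reasoner with this ability as future work. A cheap copy, however, helps little if the check that follows reads the whole graph. This raises three questions.

\begin{itemize}
\item \emph{Can a check ignore the size of the graph?} The main knowledge base may be indexed beforehand. But a table of all answers for $k$ insertions has size $N^{\Theta(k)}$, and $k$ is not known in advance.
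\item \emph{Which ontologies prevent it?} One inserted assertion may have consequences throughout the graph. It is not evident when this forces the reasoner to follow them.
\item \emph{Can one tell in advance?} A modeller should be able to find out from the ontology which situation applies.
\end{itemize}

We answer all three for every $\SROI$ ontology, when equality assertions are not used and, for the lower bound, assuming randomised SETH. There is no intermediate case. Either a check takes time polynomial in the number of insertions alone, or no polynomial-time preprocessing brings it to $f(k)N^{1-\varepsilon}$.

\paragraph{Approach.} We solve the problem for all finite-domain constraint satisfaction problems (CSPs) and then transfer the solution to ontologies. A query touches a small set $I$ of variables, so it suffices to recover the projection of the solution set onto $I$. If the constraint language has an \emph{edge polymorphism}, this projection is described by its parts of bounded arity and by its \emph{forks} \cite{bimmvw,immvw}. A fork is a pair of solutions that agree on a given set of variables and take two prescribed values at one further variable. There are exponentially many such sets, so the forks cannot be stored. We show that they can be rebuilt from forks over sets of bounded size and from one element of a permutation group. The group does not depend on the set, and a list of its random elements serves all sets at once. If the core of the language has no edge polymorphism, its constraints can simulate switching networks, and a fast index would speed up satisfiability testing.

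\paragraph{A running example, in three variants.} Let $\TB_1$ consist of the axiom
\[
\sn{Open}\sqcap\sn{Reached}\sqsubseteq\forall\sn{leadsTo}.\sn{Reached}.
\]
Opening one door may change what is reached everywhere. Still, a table of reachability between pairs of individuals lets a reasoner check $k$ insertions in time polynomial in $k$. Let $\TB_2$ be $\TB_1$ together with $\sn{Open}\sqsubseteq\forall\sn{opens}.\sn{Open}$, so that one switch can open many doors. Consistency is still decidable in linear time, but under SETH indexing no longer gives a polynomial saving. Finally, let $\TB_3$ be an ontology whose ABoxes express linear equations modulo $2$. Here constraints on boundedly many individuals do not determine the answers, and yet a fast index exists. Example~\ref{ex:three} classifies the three variants.

\paragraph{Terminology.} The shared ABox is the \emph{main ABox}, and the set of inserted assertions is the \emph{delta}. The ontology, the vocabulary and the constraint language are fixed. All constants and exponents may depend on them.

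\paragraph{Contributions.}
\begin{enumerate}[label=\textbf{C\arabic*.}]
\item A local--global theorem for forks in every finite constraint language with an edge polymorphism (Theorem~\ref{thm:local}).
\item For these languages, a randomised polynomial-time index with query time $k^{O(1)}$ on a word RAM. With high probability one index is correct for all deltas of all sizes (Theorem~\ref{thm:upper}).
\item For every other finite core, a lower bound that excludes query time $f(k)N^{1-\varepsilon}$ after polynomial preprocessing, assuming randomised SETH or only its weaker version for branching programs (Theorem~\ref{thm:lower}).
\item The resulting decidable dichotomy for $\SROI$ without equality assertions. The two cases are also separated, unconditionally, by the number of ways in which a main ABox can constrain $k$ individuals (Theorem~\ref{thm:main}).
\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:related} places the results among earlier work. Section~\ref{sec:prelim} collects the notation and the published results that we use, and Section~\ref{sec:model} defines the problem. Sections~\ref{sec:forks} and~\ref{sec:index} give the algorithm, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:dl} the transfer to ontologies. Section~\ref{sec:discussion} states the limits of the results.

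\section{Related Work}
\label{sec:related}

\paragraph{Incremental reasoning.} Description logic reasoners can reuse earlier work after an update \cite{halaschek,klinov}, but these methods do not bound the work by the size of the update. For conjunctive queries, Berkholz et al.\ \cite{bks} classify what can be maintained under long sequences of insertions and deletions. Our model is different, because every delta refers to the same indexed ABox. For graphs, data structures of this kind are called sensitivity oracles \cite{hlnv,brand}. We know of no earlier classification of such oracles for ontologies or for constraint languages. The translation of ontologies into CSPs is due to Lutz and Wolter \cite{lw} and Bienvenu et al.\ \cite{btlw}; Section~\ref{sec:dl} adapts it.

\paragraph{Languages with few subpowers.} Compact representations of solution sets were introduced by Bulatov and Dalmau \cite{bd} and extended to edge polymorphisms in \cite{bimmvw,immvw}. Lagerkvist \cite{lagerkvist} recently gave a faster algorithm for the Maltsev case. In these algorithms, adding a constraint takes time polynomial in the number of \emph{all} variables. Two special cases of our upper bound are easy. With a near-unanimity polymorphism, tables of bounded arity suffice \cite{bp}. For linear equations one can use random linear combinations, as in the truncation of linear matroids \cite{marx}. In general, even a generating set of the projection would leave an instance of the subpower membership problem, for which Bulatov, Mayr and Szendrei \cite{bms} obtain polynomial time under the further assumption of residual smallness. Our algorithm avoids that problem. Its passage to the image of a minimal idempotent map follows an idea of tame congruence theory \cite{hm}, and it handles the resulting groups by Sims' sifting method \cite{sims,fhl}. Kearnes and Szendrei \cite{ks} showed earlier that, with an edge operation, the indecomposable relations of large arity are of an abelian nature.

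\paragraph{Lower bounds.} We use Barto's theorem \cite{barto} that a finite constraint language without an edge polymorphism fails congruence modularity. Bova, Chen and Valeriote \cite{bcv} turned non-modularity into hardness of comparing formulas, and Chen and Valeriote \cite{cv} used it for a learning dichotomy with the same boundary as ours. Our switch is a simple relative of their gadgets. The way we split the variables of a satisfiability instance follows \cite{pw,av}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Knowledge bases}

We use the standard semantics of $\SROIQ$ \cite{hks}, without the unique name assumption. The logic $\SROI$ omits number restrictions. A \emph{terminology} $\TB$ contains the concept and role axioms. A \emph{vocabulary} $V$ consists of a finite set $V_1$ of $\SROI$ concepts and a finite set $V_2$ of binary predicates. Each member of $V_2$ is a role, a negated simple role or $\not\approx$. A \emph{$V$-ABox} is a finite set of assertions $C(a)$ and $P(a,b)$ with $C\in V_1$ and $P\in V_2$.

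The individuals of an ABox are different from the names that occur in $\TB$ and $V$. Statements about such a name $o$ are made with concepts like $\{o\}$ and $\exists R.\{o\}$. If $V$ is closed under negation, entailment of an assertion reduces to consistency with one more insertion, so we only discuss consistency.

\subsection{Templates and polymorphisms}

A \emph{template}, or constraint language, is a relational structure $\BB$ with a finite nonempty domain $B$ and finitely many relations. An \emph{instance} $X$ is a finite set of facts $R(x_1,\dots,x_r)$ over variables. A \emph{solution} is a homomorphism from $X$ to $\BB$. We write $X\to\BB$ if one exists, and $\Sol(X)$ for the set of solutions, viewed as tuples indexed by the variables. The projection of a set $S$ of tuples onto the coordinates $I$ is $\pr_I S$. A \emph{pin} is a condition $x=c$ with $c\in B$.

A template is a \emph{core} if all its endomorphisms are automorphisms. Every template is homomorphically equivalent to a core, which has the same solvable instances. A \emph{polymorphism} is an operation on $B$ that preserves every relation when applied coordinatewise. It then preserves $\Sol(X)$ and its projections. An operation $f$ is \emph{idempotent} if $f(x,\dots,x)=x$.

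For $\ell\ge2$, an \emph{$\ell$-edge operation} is an operation $e$ of arity $\ell+1$ such that
\begin{equation}\label{eq:edge}
e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=e(x,x,x,\dots,y,\dots,x)=x,
\end{equation}
where in the third expression the single $y$ stands at any of the positions $4,\dots,\ell+1$. Edge operations are idempotent. Maltsev operations and near-unanimity operations both give rise to edge operations.

\begin{definition}[Fork, compact representation]\label{def:fork}
Let $S\subseteq B^I$, $i\in I$, $J\subseteq I\setminus\{i\}$ and $a,b\in B$. An \emph{$(i,a,b)$-fork over $J$} in $S$ is a pair $u,v\in S$ such that $u$ and $v$ agree on $J$, $u_i=a$ and $v_i=b$.

Let $I$ be linearly ordered, and fix $\ell$ and a binary operation $d$ on $B$. Call $(a,b)$ a \emph{minority pair} if $d(a,b)=b$. A \emph{compact representation} of $S$ consists of
\begin{enumerate}[label=(\roman*)]
\item for every $J\subseteq I$ with $|J|<\ell$ and every tuple of $\pr_J S$, one member of $S$ that extends it;
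\item for every $i\in I$ and every minority pair $(a,b)$, one $(i,a,b)$-fork over $\{j\in I\mid j<i\}$, if $S$ has one.
\end{enumerate}
\end{definition}

A compact representation has $|I|^{O(1)}$ tuples.

\subsection{Results that we use}

\begin{theorem}[\cite{bimmvw,immvw}]\label{thm:few}
Let the template $\BB$ have an $\ell$-edge polymorphism $e$. There are operations $d$ and $p$, composed from $e$, that satisfy
\[
p(x,y,y)=x,\qquad p(x,x,y)=d(x,y),\qquad d(x,d(x,y))=d(x,y),
\]
and for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every $S\subseteq B^I$ that is closed under $e$ is generated under $e$ by each of its compact representations.
\item Given a compact representation of such an $S$ and an instance with variables in $I$, one can decide in polynomial time whether some member of $S$ is a solution.
\item Given an instance with pins, one can decide in polynomial time whether it has a solution, and find one.
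\end{enumerate}
\end{theorem}

Let $F$ be the set of $4$-ary idempotent polymorphisms of $\BB$. It is a subset of $B^{B^4}$, and it is an algebra under the coordinatewise action of all idempotent polymorphisms. It is the free algebra on the four projections $a_1,a_2,a_3,a_4$. Writing $\mathrm{Cg}$ for the generated congruence, put
\begin{equation}\label{eq:day}
\beta=\mathrm{Cg}\{(a_1,a_4),(a_2,a_3)\},\quad
\gamma=\mathrm{Cg}\{(a_1,a_2),(a_3,a_4)\},\quad
\alpha=\mathrm{Cg}\{(a_2,a_3)\}\vee(\beta\wedge\gamma).
\end{equation}
Each of the three generated congruences relates two operations iff they become equal when the indicated arguments are identified. Hence $F$, $\alpha$, $\beta$ and $\gamma$ are computable from $\BB$. Note that $\beta\wedge\gamma\le\alpha\le\beta$.

\begin{theorem}[\cite{day,bimmvw,barto}]\label{thm:barto}
A template has an edge polymorphism iff $(a_1,a_4)\in\alpha$.
\end{theorem}

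By Day's theorem \cite{day}, the condition $(a_1,a_4)\in\alpha$ says that the idempotent polymorphisms generate a congruence modular variety. An edge operation implies this \cite{bimmvw}, and Barto \cite{barto} proved the converse for templates with finitely many relations.

\begin{theorem}[\cite{geiger}]\label{thm:galois}
A nonempty relation on $B$ that is preserved by all idempotent polymorphisms of $\BB$ is definable by an existentially quantified conjunction of facts, equalities and pins.
\end{theorem}

\begin{theorem}[\cite{kazakov,simancik}]\label{thm:chains}
From a $\SROI$ terminology $\TB$ and a vocabulary $V$ one can compute a $\SROI$ terminology $\TB'$ without role chains and transitivity axioms such that the same $V$-ABoxes are consistent with $\TB$ and with $\TB'$. Here the concepts of $V_1$ are first replaced by concept names with definitions in $\TB$.
\end{theorem}

\section{What a Layered Reasoner Must Provide}
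\label{sec:model}

We use a word RAM with words of logarithmic length, long enough for an address and for the name of an individual. The individuals of the main ABox are numbered $1,\dots,n$. A delta may also mention new individuals.

\begin{definition}[Layered reasoner]\label{def:layered}
A \emph{layered reasoner} for $(\TB,V)$ consists of two possibly randomised algorithms. The first receives a $V$-ABox $\AB$ with $N$ assertions and builds an \emph{index} in time $N^{O(1)}$. The second has access to the index, receives a $V$-ABox $G$ with $k$ assertions, and decides with probability at least $2/3$ whether $\langle\TB,\AB\cup G\rangle$ is consistent. Its running time is the \emph{query time}.

The reasoner is \emph{data-independent} if the second algorithm is deterministic and runs in time $k^{O(1)}$, and if, with probability at least $1-1/(N+3)$, the index gives correct answers for all $G$ simultaneously.

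Layered reasoners for a template $\BB$ are defined in the same way, with a main instance $X$ and the question whether $X\cup G\to\BB$.
\end{definition}

With a data-independent reasoner, a search node is just its delta. Copying the node and adding or removing assertions of the delta do not touch the index. Since the guarantee covers all deltas at once, a planner may choose them according to earlier answers.

A \emph{branching program} is a directed acyclic graph with a start node, an accepting sink and a rejecting sink. Every other node tests a Boolean variable and has one outgoing edge for each value. We say that \emph{branching programs have a fast satisfiability algorithm} if, for some $\delta>0$, satisfiability of programs with $n$ variables and size $s\ge n$ is decidable with bounded error in time $2^{(1-\delta)n}s^{O(1)}$. A formula in conjunctive normal form has a branching program of linear size, so such an algorithm would refute randomised SETH \cite{ip}. The weaker hypothesis for branching programs was advocated by Abboud et al.\ \cite{ahvw}.

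\section{Forks: Small Sets and One Group}
\label{sec:forks}

In this section and the next, $\BB$ has an $\ell$-edge polymorphism $e$, and $X$ is a solvable instance with variables $1,\dots,n$. With $d$ and $p$ from Theorem~\ref{thm:few}, put $q(x,y,z)=d(x,p(x,y,z))$. Then $q$ is a polymorphism and
\begin{equation}\label{eq:q}
q(x,y,y)=x,\qquad q(x,x,y)=d(x,y),\qquad d(x,q(x,y,z))=q(x,y,z).
\end{equation}
Let $\omega=|B|!$. Then $\varphi^{2\omega}=\varphi^{\omega}$ for every map $\varphi\colon B\to B$.

\subsection{Transformations of solutions}

\begin{definition}[Transformation]
A \emph{transformation} of $X$ is a tuple $f=(f_1,\dots,f_n)$ of maps $B\to B$ such that, for every fact $R(x_1,\dots,x_r)$ of $X$,
\[
(b_1,\dots,b_r)\in R^{\BB}\quad\text{implies}\quad(f_{x_1}(b_1),\dots,f_{x_r}(b_r))\in R^{\BB}.
\]
The set of transformations is denoted by $M$.
\end{definition}

\begin{lemma}\label{lem:monoid}
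(a) Transformations, applied coordinatewise, map solutions to solutions. (b) $M$ contains the identity $\id$ and every solution, read as a tuple of constant maps. (c) $M$ is closed under coordinatewise composition and under pointwise application of polymorphisms. (d) Given prescribed maps for some coordinates, one can find a transformation with these coordinates, or determine that there is none, in polynomial time.
\end{lemma}
\begin{proof}
(a)--(c) follow directly from the definition. For (d), consider the template with domain $B^B$ in which $R$ consists of the tuples of maps that send $R^{\BB}$ into itself. The solutions of $X$ in this template are the transformations. The pointwise application of $e$ is an $\ell$-edge polymorphism of it, so Theorem~\ref{thm:few}(c) applies.
\end{proof}

Call a triple $(i,a,b)$ \emph{active} if $(a,b)$ is a minority pair and both $a$ and $b$ occur at coordinate $i$ of some solutions. Fix an active triple for the rest of this section, and define
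\[
\lambda\colon B\to B,\qquad \lambda(x)=q(x,a,b).
\]
By \eqref{eq:q}, $\lambda(a)=d(a,b)=b$. If $u,v$ is an $(i,a,b)$-fork over $J$ in $\Sol(X)$, its \emph{translation} is $\tau=q(\id,u,v)$. It belongs to $M$ by Lemma~\ref{lem:monoid}, and it satisfies
\begin{equation}\label{eq:tau}
\tau_i=\lambda,\qquad \tau_j=\id\quad\text{for all }j\in J.
\end{equation}

\subsection{The group of an active triple}

Let $M_\lambda$ be the set of $f\in M$ such that $f_i=\lambda^t$ for some $t\ge1$. It is closed under composition. It is nonempty, because an active triple has a fork over the empty set. Its members need not be invertible, but they become so on suitable subsets of $B$.

\begin{lemma}[Localisation]\label{lem:group}
One can compute in polynomial time an $\eta\in M_\lambda$ with $\eta\eta=\eta$ and $\eta_i=\lambda^\omega$ such that
\[
\Gamma=\{\eta f\eta\mid f\in M_\lambda\}
\]
is a group with identity $\eta$. Restriction to the sets $U_x=\eta_x(B)$ embeds $\Gamma$ into $\prod_{x=1}^n\mathrm{Sym}(U_x)$. A uniformly random element of $\Gamma$ can be drawn in polynomial time.
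\end{lemma}
\begin{proof}
Start with $\eta=f^\omega$ for any $f\in M_\lambda$. Suppose that there are $f\in M_\lambda$ and a coordinate $x$ such that $\eta_xf_x\eta_x$ is not injective on $U_x$. This condition involves only $f_i$ and $f_x$, so such an $f$ is found by $O(n)$ applications of Lemma~\ref{lem:monoid}(d). Replace $\eta$ by $(\eta f\eta)^\omega$. The new element again satisfies $\eta\eta=\eta$ and $\eta_i=\lambda^\omega$. No set $U_y$ grows, and $U_x$ shrinks. After at most $n|B|$ rounds no such $f$ remains.

Now every $g\in\Gamma$ permutes every $U_x$. Since $g=g\eta$, it is determined by these permutations. The set $\Gamma$ is closed under composition and has the identity $\eta$, so it is a finite permutation group.

To sample, choose the coordinates one at a time, beginning with $i$. Consider a partial tuple in which $g_i$ is a positive power of $\lambda$ and every chosen map satisfies $g_x=\eta_xg_x\eta_x$. It extends to a member of $\Gamma$ iff it extends to some $f\in M$, because $\eta f\eta$ is then an extension in $\Gamma$. So Lemma~\ref{lem:monoid}(d) lists the values of the next coordinate that keep the tuple extendable. Choose one of them uniformly. The corresponding sets of extensions are cosets of one subgroup and have equal size. Hence the result is uniform.
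\end{proof}

\subsection{The local--global theorem}

The element $\eta$ and the group $\Gamma$ depend on $X$ and on $(i,a,b)$. They do not depend on the set $J$ below, and this is what allows them to be computed before the query arrives.

\begin{theorem}[Local--global theorem]\label{thm:local}
Let $\BB$ have an $\ell$-edge polymorphism, let $(i,a,b)$ be active, and let $J\subseteq\{1,\dots,n\}\setminus\{i\}$. Then $\Sol(X)$ has an $(i,a,b)$-fork over $J$ iff
\begin{enumerate}[label=(F\arabic*)]
\item it has an $(i,a,b)$-fork over every $J'\subseteq J$ with $|J'|<\ell$, and
\item some $g\in\Gamma$ satisfies $g_i=\lambda^{\omega+1}$ and $g_j=\eta_j$ for all $j\in J$.
\end{enumerate}
Moreover, let $I\supseteq J\cup\{i\}$. From the restrictions to $I$ of $\eta$, of $g$ and of the forks in (F1), one can compute the restriction to $I$ of a fork over $J$ in time $|I|^{O(1)}$.
\end{theorem}
\begin{proof}
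\emph{Necessity.} A fork over $J$ is a fork over every subset of $J$, which gives (F1). If $\tau$ is its translation, then $g=\eta\tau\eta$ satisfies (F2) by \eqref{eq:tau}.

\emph{Sufficiency.} We use induction on $|J|$. For $|J|<\ell$ the claim is (F1). Otherwise let $j_1,\dots,j_\ell$ be the $\ell$ largest members of $J$. Both conditions pass to subsets of $J$, with the same $g$. So for each $s\le\ell$ there is a fork $u^{(s)},v^{(s)}$ over $J\setminus\{j_s\}$. Let $\tau^{(s)}$ be its translation. It acts as $\lambda$ at $i$ and as the identity at all coordinates of $J$ other than $j_s$.

Put $c_t=\lambda^t(a)$ for $t\ge0$, so that $c_0=a$ and $c_1=b$. Since $c_{t+1}=q(c_t,a,b)$, the last identity of \eqref{eq:q} gives $d(c_t,c_{t+1})=c_{t+1}$. Call $\sigma\in M$ \emph{$t$-good} if
\[
\sigma_j=\id\quad\text{for all }j\in J,\qquad\text{and}\qquad\sigma_i(c_t)=c_{t+1}.
\]
We construct an $\omega$-good transformation and then descend to a $0$-good one.

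First take $\sigma=q(\id,\eta,g)$. For $j\in J$ we have $\eta_j=g_j$, so $\sigma_j=\id$. At coordinate $i$ we have $\eta_i(c_\omega)=c_\omega$ and $g_i(c_\omega)=c_{\omega+1}$. Therefore
\[
\sigma_i(c_\omega)=q(c_\omega,c_\omega,c_{\omega+1})=d(c_\omega,c_{\omega+1})=c_{\omega+1},
\]
and $\sigma$ is $\omega$-good.

Next suppose that $\sigma$ is $(t+1)$-good, and define
\begin{equation}\label{eq:descent}
\sigma'=e\bigl(\tau^{(1)}\tau^{(2)},\ \sigma\tau^{(1)},\ \tau^{(2)},\ \tau^{(3)},\ \dots,\ \tau^{(\ell)}\bigr).
\end{equation}
This is a transformation by Lemma~\ref{lem:monoid}(c). The following table evaluates it. In the row for $j_s$, the letter $x$ is any element of $B$ and $y=\tau^{(s)}_{j_s}(x)$.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Coordinate & Input & Arguments of $e$ & Value by \eqref{eq:edge}\\ \midrule
$j_1$ & $x$ & $(y,y,x,x,\dots,x)$ & $x$\\
$j_2$ & $x$ & $(y,x,y,x,\dots,x)$ & $x$\\
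$j_s$, $s\ge3$ & $x$ & $y$ at position $s+1$, and $x$ elsewhere & $x$\\
other $j\in J$ & $x$ & $(x,\dots,x)$ & $x$\\
$i$ & $c_t$ & $(c_{t+2},c_{t+2},c_{t+1},\dots,c_{t+1})$ & $c_{t+1}$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\sigma'$ is $t$-good. After $\omega$ steps we have a $0$-good transformation $\sigma$. Then $u^{(1)}$ and $\sigma(u^{(1)})$ are solutions that agree on $J$ and have the values $a$ and $b$ at $i$.

\emph{Running time.} Every operation above acts coordinatewise, so it can be carried out on the coordinates in $I$ alone. One induction step takes time $O(|I|)$. We store the result for each subset that the recursion meets. Each of these subsets is an initial segment of $J$ together with at most $\ell-1$ further elements. Indeed, removing the $\ell$ largest elements from a set of this form leaves an initial segment, and a recursive call retains only $\ell-1$ of them. So there are $O(|I|^\ell)$ different calls.
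\end{proof}

\section{An Index Whose Query Time Is Independent of the Data}
\label{sec:index}

\subsection{Projections of a permutation group}

It remains to test (F2) without reading all $n$ coordinates. Let $\Gamma\le\prod_{x=1}^n\mathrm{Sym}(U_x)$ with $U_x\subseteq B$. Let $I=\{x_1<\dots<x_m\}$, and let $\Gamma_I$ be the projection of $\Gamma$ onto $I$.

A \emph{table} for $\Gamma_I$ has a cell $(t,\pi)$ for every $t\le m$ and $\pi\in\mathrm{Sym}(U_{x_t})$. The cell is empty, or it holds an element of $\Gamma_I$ that is the identity at $x_1,\dots,x_{t-1}$ and is $\pi$ at $x_t$. The cells $(t,\id)$ always hold the identity. The table is \emph{complete} if every cell that can be filled is filled.

\begin{lemma}[One sample serves all projections]\label{lem:sample}
Fix $c\ge2$. From $O(n\log(n+2))$ independent uniform elements of $\Gamma$ one can build, in polynomial time, a data structure that returns a table for $\Gamma_I$ in deterministic time $O(|I|^3)$ for any given nonempty $I$. With probability at least $1-2(n+2)^{1-c}$, the table is complete for every $I$.
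\end{lemma}
\begin{proof}
To \emph{sift} $g\in\Gamma_I$, go through $t=1,\dots,m$. If the cell $(t,g_{x_t})$ holds $\theta$, replace $g$ by $\theta^{-1}g$. If it is empty, store the current $g$ there and stop. An element \emph{passes} if it meets no empty cell.

Let $w=\lceil\log_2(n+2)\rceil$, and let $C$ be an integer with $C\ge\max(2\omega^2,8\omega c)$. Draw a list of $Cnw$ elements of $\Gamma$. The table for $I$ is obtained by sifting the restrictions of the first $L=Cmw$ of them, in order, starting with only the identity cells filled.

\emph{Completeness.} Let $n_t$ be the number of filled cells in row $t$, and let $N_t\le\omega$ be the number that can be filled. Then $|\Gamma_I|=\prod_tN_t$. An element that passes is a product of one entry from each row, so at most $\prod_tn_t$ elements pass. While the table is incomplete, a new uniform element therefore fills a cell with probability at least $1/\omega$. There are at most $m\omega$ cells, and $L/\omega\ge2m\omega$. By the Chernoff bound, the final table is incomplete with probability at most
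\[
\Pr[\mathrm{Bin}(L,1/\omega)<m\omega]\le\exp\bigl(-L/(8\omega)\bigr)\le(n+2)^{-cm}.
\]
There are at most $n^m$ sets of size $m$. Summing over $m\ge1$ gives the stated bound.

\emph{Running time.} Sifting the $L$ elements separately would cost a factor $w$, which we remove by working on whole words. Divide the list into blocks of $w$ elements. For each block, coordinate $x$ and permutation $\pi$, store a $w$-bit mask of the elements of the block that have $\pi$ at $x$.

We can test a whole block against a fixed table with $O(m^2)$ word operations. In step $t$, consider each filled cell $(t,\pi)$, with entry $\theta$, each $x\in I$ and each $\pi'$. Intersect the current masks for $(x_t,\pi)$ and $(x,\pi')$, and add the result to the new mask for $(x,\theta_x^{-1}\pi')$. Mark the elements that meet an empty cell as failing.

If some element fails, isolate the first one as the lowest set bit, read it from the stored masks, and sift it. Then test the block again. Entries are never changed, so an element that has passed or has been sifted passes from then on. Hence the procedure produces the same table as sifting in order. Each test either finishes one of the $Cm$ blocks or fills one of at most $m\omega$ cells. The total time is $O(m^3)$.
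\end{proof}

\subsection{The algorithm and its guarantees}

The index records whether $X$ is solvable. If it is, the index has three further parts.
\begin{enumerate}[label=(I\arabic*)]
\item For every set $J$ of fewer than $\ell$ variables and every tuple in $B^J$: a solution that extends the tuple, if there is one.
\item For every active $(i,a,b)$ and every set $J$ of fewer than $\ell$ variables with $i\notin J$: an $(i,a,b)$-fork over $J$, if there is one.
\item For every active $(i,a,b)$: the element $\eta$ of Lemma~\ref{lem:group}, and the data structure of Lemma~\ref{lem:sample} for its group $\Gamma$.
\end{enumerate}
All tuples are stored in arrays, so that any single coordinate can be read in constant time. Algorithm~\ref{alg:query} answers a query.

\begin{algorithm}[t]
\caption{$\textsc{Check}(G)$: does $X\cup G\to\BB$ hold?}\label{alg:query}
\begin{algorithmic}[1]
\State \textbf{if} $X$ is unsolvable \textbf{then return} false
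\State $I\gets$ the variables of $X$ that occur in $G$
\State \textbf{if} $I=\emptyset$ \textbf{then return} whether $G\to\BB$
\State $\mathit{Rep}\gets$ the restrictions to $I$ of the solutions in (I1) for the sets $J\subseteq I$
\ForAll{active $(i,a,b)$ with $i\in I$}
  \State $J\gets\{j\in I\mid j<i\}$
  \State look up (F1) in (I2)
  \State compute the table for $\Gamma_I$ from (I3)
  \If{(F1) holds \textbf{and} the cell for $\lambda|_{U_i}$ in the row of $i$ is filled}
    \State add a fork over $J$, restricted to $I$, to $\mathit{Rep}$ \Comment{Theorem~\ref{thm:local}}
  \EndIf
\EndFor
\State extend $\mathit{Rep}$ by the new variables of $G$, which are unconstrained
\State \Return whether the represented set contains a solution of $G$ \Comment{Theorem~\ref{thm:few}(b)}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Every template with an edge polymorphism has a data-independent layered reasoner.
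\end{theorem}
\begin{proof}
Parts (I1) and (I2) need polynomially many applications of Theorem~\ref{thm:few}(c); for (I2), try all common values on $J$. Part (I3) is built in polynomial time by Lemmas~\ref{lem:group} and~\ref{lem:sample}. There are at most $n|B|^2$ active triples, and $N$ is polynomial in $n$. So, for a large enough constant $c$, all tables of all groups are complete with probability at least $1-1/(N+3)$. Assume that they are.

The cell inspected by Algorithm~\ref{alg:query} is then filled iff (F2) holds. Its entry, composed with $\eta$, is the restriction to $I$ of a suitable $g$. By Theorem~\ref{thm:local}, the algorithm adds a fork over $J$ exactly when one exists. Hence $\mathit{Rep}$ is a compact representation of $S=\pr_I\Sol(X)$.

Let $I'$ be the set of new variables of $G$, ordered after $I$. A compact representation of $S\times B^{I'}$ is obtained as follows. Pad both tuples of each fork with the same values. Pad the tuples of Definition~\ref{def:fork}(i) with each required choice of values on fewer than $\ell$ new variables. For a fork at a new variable, pad one member of $S$ in two ways that differ only there. Now $X\cup G\to\BB$ iff $S\times B^{I'}$ contains a solution of $G$, which Theorem~\ref{thm:few}(b) decides.

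Since $|I|+|I'|=O(k)$, every step takes time $k^{O(1)}$. A time limit enforces the same bound if some table is incomplete.
\end{proof}

\section{What Cannot Be Indexed}
\label{sec:lower}

In this section $\BB$ is a core without an edge polymorphism.

\subsection{Switching networks}

A \emph{switching network} is an undirected multigraph with two distinct vertices, the source and the sink. Each edge is either permanent or labelled by a \emph{switch}, and one switch may label many edges. A set $Q$ of switches \emph{connects} the network if some path from the source to the sink uses only permanent edges and edges with labels in $Q$.

\begin{lemma}[Simulation]\label{lem:switch}
From a switching network one can construct, in polynomial time, an instance $X$ of linear size and, for each switch $z$, a set $G_z$ of $O(1)$ facts such that for every set $Q$ of switches
\[
X\cup\bigcup_{z\in Q}G_z\to\BB\quad\text{iff}\quad Q\text{ does not connect the network.}
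\]
The instance $X$ contains a copy of $\BB$.
\end{lemma}
\begin{proof}
We use $F$ and the congruences of \eqref{eq:day}. By Theorem~\ref{thm:barto}, $(a_1,a_4)\notin\alpha$. Define a ternary relation on $F$ by
\[
W(z,y,y')\quad\text{iff}\quad\text{there are }w,w'\in F\text{ with }\ w\mathrel\beta z,\ \ w\mathrel\alpha w',\ \ w\mathrel\gamma y,\ \ w'\mathrel\gamma y'.
\]
Since $\alpha\le\beta$, it is symmetric in $y$ and $y'$. It has three further properties.
\begin{enumerate}[label=(\roman*)]
\item $W(a_2,y,y')$ holds for all $y,y'\in\{a_1,a_4\}$. Use the witness $a_2$ for the value $a_1$ and the witness $a_3$ for the value $a_4$.
\item $W(a_1,y,y)$ holds for $y\in\{a_1,a_4\}$. Take $w=w'=y$.
\item There is no sequence $a_1=y_0,y_1,\dots,y_t=a_4$ with $W(a_1,y_{s-1},y_s)$ for all $s$. Suppose that there is, with witnesses $w_s,w'_s$. All witnesses lie in the $\beta$-class of $a_1$, which also contains $a_4$. Each of the pairs $(a_1,w_1)$, $(w'_s,w_{s+1})$ and $(w'_t,a_4)$ lies in $\gamma$, hence in $\beta\wedge\gamma\le\alpha$. Together with $w_s\mathrel\alpha w'_s$ this gives $a_1\mathrel\alpha a_4$, a contradiction.
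\end{enumerate}

Label the permanent edges by an additional switch $z_0$. Take an unknown with values in $F$ for every vertex and every switch. Require $W(z,y,y')$ for every edge $\{y,y'\}$ with label $z$. Fix the source and $z_0$ to $a_1$, and the sink to $a_4$. For $z\in Q$, fix $z$ to $a_1$.

If $Q$ connects the network, these conditions are unsatisfiable by (iii). Otherwise give the value $a_2$ to the remaining switches, $a_1$ to the vertices that $Q$ connects to the source, and $a_4$ to the other vertices. By (i) and (ii), all conditions hold.

To obtain an instance of $\BB$, write each unknown as a block of $|B|^4$ variables. The relations $F$ and $W$ are preserved by all idempotent polymorphisms. Replace them by their definitions from Theorem~\ref{thm:galois}, which have constant size, and eliminate the equalities by identifying variables. None of this depends on $Q$. Only pins remain to be expressed.

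Add a copy of $\BB$ on new variables $\hat c$, for $c\in B$. Express the pin $x=c$ by the facts of this copy that contain $\hat c$, with $x$ written in place of $\hat c$. A solution with pins extends to a solution of these facts by $\hat c\mapsto c$. Conversely, let $h$ solve the facts. The map $\pi(c)=h(\hat c)$ is an endomorphism of the core, hence an automorphism. For a pin $x=c$, the map that sends $c$ to $h(x)$ and agrees with $\pi$ elsewhere is also an endomorphism, hence bijective. So $h(x)=\pi(c)$, and $\pi^{-1}h$ is a solution that respects all pins.

Let $G_z$ consist of the facts for the $|B|^4$ pins that fix $z$ to $a_1$, and let $X$ consist of the part that does not depend on $Q$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\BB$ be a core template without an edge polymorphism. Suppose that $\BB$ has a layered reasoner with query time $f(k)N^{1-\varepsilon}$, for some function $f$ and some $\varepsilon>0$. Then branching programs have a fast satisfiability algorithm, and in particular randomised SETH fails. It suffices that the reasoner is correct on main instances that contain a copy of $\BB$.
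\end{theorem}
\begin{proof}
Let preprocessing take time $O(N^c)$, with $c\ge1$, and assume $\varepsilon<1$. Put $\xi=1/(4c)$ and $t=\lceil2/(\varepsilon\xi)\rceil$. Let $P$ be a branching program with $n$ variables and size $s$. Select a set $Y$ of $\lfloor\xi n\rfloor$ variables, and divide the others into $t$ blocks of at most $\lceil n/t\rceil$ variables. Introduce one switch for each block and each assignment to that block.

For each assignment $y$ to $Y$, take an undirected copy of $P$. An edge that tests a variable of $Y$ is made permanent if it agrees with $y$, and is deleted otherwise. An edge that tests a variable of a block is replaced by parallel edges, one for each assignment to the block that agrees with it, labelled by the corresponding switch. Join a new source to all start nodes, and a new sink to all accepting nodes, by permanent edges.

An assignment $x$ to the variables outside $Y$ selects a set $Q_x$ of $t$ switches. In the copy for $y$, every testing node then retains exactly one of its outgoing edges. The retained edges form two trees, rooted at the accepting and at the rejecting node. So the start node is connected to the accepting node within this copy iff $P$ accepts $(x,y)$. A simple path from the source to the sink runs through a single copy. Therefore $Q_x$ connects the network iff $P$ accepts $(x,y)$ for some $y$.

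Apply Lemma~\ref{lem:switch}, index $X$, and make one query for each $x$. The program is satisfiable iff some query is answered negatively. The main instance has size
\[
N=O\bigl(s\,2^{(\xi+1/t)n}\bigr)=O\bigl(s\,2^{2\xi n}\bigr),
\]
so preprocessing takes time $O(s^c2^{n/2})$. The construction of $X$ takes time near-linear in $N$. Each query inserts $O(t)$ facts, which is a constant. All queries together take time
\[
O\bigl(2^{(1-\xi)n}\cdot s\,2^{(1-\varepsilon)(\xi+1/t)n}\bigr)
=O\bigl(s\,2^{(1-\varepsilon\xi+1/t)n}\bigr)
=O\bigl(s\,2^{(1-\varepsilon\xi/2)n}\bigr).
\]
Taking majority answers from $O(n)$ independent indexes makes all answers correct with probability at least $2/3$. This gives a fast satisfiability algorithm with $\delta=\varepsilon/(8c)$.
\end{proof}

Every template can be replaced by its core. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore classify all finite constraint languages on finite domains.

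\section{From Templates to Ontologies}
\label{sec:dl}

Fix a $\SROI$ terminology $\TB$ and a vocabulary $V$. By Theorem~\ref{thm:chains} we may assume that $V_1$ consists of concept names and that $\TB$ has no role chains and no transitivity axioms.

\subsection{Bundles and types}

Because of role disjointness and negated roles, the assertions on one pair of individuals have to be considered together. A \emph{bundle} is a nonempty set $\rho(x,y)$ of atoms $P(x,y)$ and $P(y,x)$ with $P\in V_2$. Its \emph{converse} exchanges $x$ and $y$. The signature $V^*$ has the unary symbols of $V_1$, a unary symbol $P^\circ$ for each $P\in V_2$, and a binary symbol $E_\rho$ for each bundle.

For a $V$-ABox $\AB$, the instance $\AB^*$ contains the concept assertions of $\AB$, the fact $P^\circ(a)$ for each $P(a,a)\in\AB$, and the fact $E_\rho(a,b)$ whenever $a\ne b$ and $\rho(a,b)\subseteq\AB$.

\begin{lemma}[Templates of an ontology]\label{lem:templates}
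From $(\TB,V)$ one can compute core templates $\BB_1,\dots,\BB_r$ over $V^*$, where $r\ge0$ and none maps to another, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item A $V$-ABox $\AB$ is consistent with $\TB$ iff $\AB^*\to\BB_j$ for some $j$.
\item There is a translation $X\mapsto X^\sharp$ of $V^*$-instances into $V$-ABoxes that replaces each fact, independently of the others, by $O(1)$ assertions, such that $X^\sharp$ is consistent with $\TB$ iff $X\to\BB_j$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\II$ be a model of $\TB$. The \emph{type} $\tp(u)$ of an element $u$ records which subconcepts of $\TB$ and which concepts of $V_1$ contain $u$. It also records which of $R(u,u)$, $R(u,o)$, $R(o,u)$ and $u=o$ hold, for all role names $R$ of $\TB$ and $V$ and all individual names $o$ of $\TB$. A type that records $u=o$ is \emph{named}; only one element realises it.

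Let $\BB_\II$ be the structure on the realised types in which the unary symbols are read from the types, with $P^\circ$ meaning $P(u,u)$, and in which
\[
E_\rho=\{(\tp(u),\tp(v))\mid\II\models\rho(u,v)\}.
\]
There are finitely many such structures. For a given structure on types, it is decidable whether it is contained in some $\BB_\II$. Write an ABox with one individual for each of its types and two for each of its binary facts, describe their types and bundles, and test consistency \cite{hks}. Take the cores of the nonempty structures that pass, and keep one copy of each that is maximal under homomorphisms. These are $\BB_1,\dots,\BB_r$. An instance maps to some $\BB_j$ iff it maps to some $\BB_\II$.

(a) If $\II$ is a model of $\langle\TB,\AB\rangle$, then $a\mapsto\tp(a^\II)$ maps $\AB^*$ to $\BB_\II$. Conversely, let $h\colon\AB^*\to\BB_\II$. For each individual $a$ choose an element $u_a$ of type $h(a)$. We extend $\II$ to an interpretation $\JJ$.

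If $h(a)$ is named, interpret $a$ by $u_a$. Otherwise interpret it by a new element $\hat a$, with \emph{prototype} $u_a$. Old elements are their own prototypes. Give $\hat a$ the concept names and the loops of $u_a$. Link it to each old element $v$, in both directions, as $u_a$ is linked to $v$. Consider two different new elements $\hat a$ and $\hat b$. If the assertions of $\AB$ between $a$ and $b$ form the bundle $\rho$, link them like a pair that witnesses $(h(a),h(b))\in E_\rho$. If there are no such assertions, link them like $(u_a,u_b)$.

Every pair of elements of $\JJ$ is now linked like some pair of $\II$ that has the types of their prototypes, and every element has the loops of its prototype. The remaining role axioms concern single pairs or single loops, so they hold in $\JJ$.

By induction on subconcepts, an element of $\JJ$ belongs to a subconcept of $\TB$ iff its prototype does in $\II$. Concept names, Boolean operations and $\mathsf{Self}$ restrictions are immediate. Nominals are preserved because new elements have unnamed types. If a prototype satisfies $\exists R.C$, its witness is an old element and also serves the new one. If an element satisfies $\exists R.C$ in $\JJ$, the corresponding pair of $\II$ shows that its type contains $\exists R.C$. Thus $\JJ\models\TB$.

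Concept assertions and loops of $\AB$ hold because $h$ preserves the unary symbols. Assertions between two new elements hold by construction. If one of two individuals has a named type, the roles and the equality between them are determined by their types, so the witness for $E_\rho$ shows that their assertions hold. Hence $\JJ\models\AB$.

(b) We use a bounded version of the random blow-up of \cite{fv}. Let $\kappa$ bound the number of types and let $\nu$ be the number of bundles. If $\nu=0$, take $X^\sharp=X$. Otherwise we need a constant $m$ and a bundle $\chi(s,t)$ for all distinct $s,t\in\{1,\dots,m\}$, where $\chi(t,s)$ is the converse of $\chi(s,t)$, such that:
\begin{quote}
for all sets $S,T\subseteq\{1,\dots,m\}$ of size at least $m/\kappa$ and every bundle $\rho$, there are distinct $s\in S$ and $t\in T$ with $\chi(s,t)=\rho$.
\end{quote}
Choose $\chi(s,t)$ uniformly and independently for $s<t$. The condition fails with probability at most $4^m\nu(1-1/\nu)^{(m/\kappa)(m/\kappa-1)/2}$, which is below $1$ for large $m$.

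The individuals of $X^\sharp$ are the pairs $(x,s)$, with $x$ a variable of $X$ and $s\le m$. A unary fact on $x$ becomes the corresponding concept assertion or loop on every $(x,s)$. A fact $E_\rho(x,y)$ becomes the assertions $\rho((x,s),(y,t))$ for all distinct $s,t$ with $\chi(s,t)=\rho$. Thus the assertions between two different individuals $(x,s)$ and $(y,t)$, if there are any, are exactly those of $\chi(s,t)$.

Let $h\colon X\to\BB_\II$. In $\BB_\II$, a pair in $E_\rho$ lies in $E_{\rho'}$ for every bundle $\rho'\subseteq\rho$, and the reversed pair lies in the relation of the converse bundle. So $(x,s)\mapsto h(x)$ maps $(X^\sharp)^*$ to $\BB_\II$, and $X^\sharp$ is consistent by (a).

Conversely, let $h'\colon(X^\sharp)^*\to\BB_\II$, extended arbitrarily to pairs that do not occur. Let $h(x)$ be a most frequent value of $h'(x,s)$. It is taken for at least $m/\kappa$ indices $s$. Unary facts are preserved by $h$. For a fact $E_\rho(x,y)$, the choice of $\chi$ gives $s\ne t$ with $h'(x,s)=h(x)$, $h'(y,t)=h(y)$ and $\chi(s,t)=\rho$. Hence $(h(x),h(y))\in E_\rho$, and $X\to\BB_\II$.
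\end{proof}

\subsection{The dichotomy}

The boundary can be described without templates. Reserve infinitely many names that main ABoxes do not use.

\begin{definition}[Profile]
The \emph{$k$-profile} of a main ABox $\AB$ is the set of $V$-ABoxes $G$, over the individuals $1,\dots,k$ and the reserved names, for which $\langle\TB,\AB\cup G\rangle$ is consistent. We write $\mathrm{prof}(k)$ for the number of different $k$-profiles as $\AB$ ranges over all main ABoxes.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\TB$ be a $\SROI$ terminology and $V$ a finite vocabulary of $\SROI$ concepts, roles, negated simple roles and possibly $\not\approx$. Exactly one of the following holds, and it is decidable from $(\TB,V)$ which.
\begin{enumerate}[label=(\alph*)]
\item All templates of Lemma~\ref{lem:templates} have edge polymorphisms. Then $\mathrm{prof}(k)\le2^{k^{O(1)}}$, and $(\TB,V)$ has a data-independent layered reasoner.
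\item Some template has no edge polymorphism. Then $\mathrm{prof}(k)\ge2^{2^{\Omega(k)}}$. Unless branching programs have a fast satisfiability algorithm, which would refute randomised SETH, no layered reasoner for $(\TB,V)$ has query time $f(k)N^{1-\varepsilon}$, for any $f$ and any $\varepsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The templates are computable, and Theorem~\ref{thm:barto} is a finite test for each of them.

(a) Index $\AB^*$ for each $\BB_j$ by Theorem~\ref{thm:upper}, with the constant $c$ chosen large enough for all $r$ indexes together. Also store the assertions of $\AB$ in an array indexed by pairs of individuals. Given $G$, compute a set $G^+$ of $O(k)$ facts with $(\AB\cup G)^*=\AB^*\cup G^+$. This needs only $G$ and the assertions of $\AB$ on the pairs that $G$ mentions. By Lemma~\ref{lem:templates}(a), it remains to submit $G^+$ to the $r$ indexes.

For the same reason, the $k$-profile of $\AB$ is determined by its assertions on $1,\dots,k$ and by the projections onto these individuals of the $r$ solution sets of $\AB^*$. By Theorem~\ref{thm:few}(a), these data have a description with $k^{O(1)}$ bits.

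(b) Let $\BB_j$ have no edge polymorphism. An instance that contains a copy of $\BB_j$ maps to none of the other templates. For such a main instance $X$ and any $G$, Lemma~\ref{lem:templates}(b) shows that $X\cup G\to\BB_j$ iff $X^\sharp\cup G^\sharp$ is consistent with $\TB$. The translation changes $N$ and $k$ by constant factors. So a layered reasoner for $(\TB,V)$ yields one for $\BB_j$ on these main instances, and Theorem~\ref{thm:lower} applies.

To count profiles, note that every monotone Boolean function of $t$ switches is computed by a switching network with one path for each of its minimal true sets. There are at least $2^{\binom{t}{\lfloor t/2\rfloor}}$ such functions. Apply Lemma~\ref{lem:switch} and then the translation $\sharp$. The $t$ deltas $G_z^\sharp$ mention at most $Ct$ individuals, for a constant $C$. Take $t=\lfloor k/C\rfloor$ and rename these individuals into $1,\dots,k$. The function is determined by the $k$-profile of $X^\sharp$ together with the list of the deltas. There are only $2^{O(k\log k)}$ such lists, so $\mathrm{prof}(k)\ge2^{2^{\Omega(k)}}$.
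\end{proof}

Counting profiles is often the quickest way to classify an ontology, and the count needs no complexity assumption.

\begin{example}[The three variants]\label{ex:three}
For $\TB_1$, let $V=\{\sn{Open},\sn{Reached},\neg\sn{Reached},\sn{leadsTo}\}$. An ABox is inconsistent iff it has a $\sn{leadsTo}$-path from a $\sn{Reached}$ individual to a $\neg\sn{Reached}$ individual on which all individuals before the last are open. Cut such a path at the individuals $1,\dots,k$. The pieces that the main ABox can supply are described by $O(k^2)$ bits. So case (a) holds.

For $\TB_2$, add the role $\sn{opens}$ to $V$. Given a monotone formula in disjunctive normal form over $k$ variables, take an open and reached entrance and an exit that is asserted not to be reached. Join them by one corridor for each term, with one door for each variable of the term. Let individual $j$ open all doors for variable $j$. Inserting $\sn{Open}(j)$ for $j\in Q$ causes an inconsistency iff $Q$ satisfies the formula. Different monotone functions give different profiles, so case (b) holds.

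Let $\TB_3$ contain $P_i\sqsubseteq\forall R_i.A$ and $\neg P_i\sqsubseteq\forall R_i.\neg A$ for $i=1,2,3$. Let $V$ contain the three roles, $A$, $\neg A$, and the concept saying that an even number of $P_1,P_2,P_3$ hold. An ABox is a linear system modulo $2$ with four unknowns per individual. Its $k$-profile is determined by an affine subspace of $\mathbb F_2^{4k}$ or by the empty set. There are $2^{O(k^2)}$ possibilities, so case (a) holds.
\end{example}

\section{Discussion and Conclusion}
\label{sec:discussion}

For $\SROI$ without equality assertions, and under randomised SETH, Theorem~\ref{thm:main} settles when the layered copies of \cite{source} can be checked at a cost that depends only on the layer. The criterion is informational. If the effect of a main ABox on $k$ individuals can always be written down with polynomially many bits in $k$, then one polynomial-size index can produce such a description, for any $k$ individuals, in time polynomial in $k$. Otherwise no polynomial-time index gives a polynomial saving over reading the ABox. Tractability does not decide the matter: $\TB_1$ and $\TB_2$ both have linear-time consistency tests and lie on opposite sides.

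\paragraph{Limitations.}
\begin{itemize}
\item \emph{Language.} Number restrictions and equality assertions in deltas are not covered. Equalities in the main ABox can be removed by merging individuals before indexing.
\item \emph{Operations.} A delta only inserts. The index does not support deletion from the main ABox, and it does not list all new consequences of a delta.
\item \emph{Assumptions.} The running-time lower bound is conditional. The upper bound uses randomised preprocessing and word operations. Sifting the samples one at a time would add a factor $O(\log N)$.
\item \emph{Constants.} The results concern a fixed ontology. The templates can be very large, and the exponents depend on the arity of the edge operation. We make no claim about practical running times.
\end{itemize}

\paragraph{Future work.} It remains open whether the index can be built deterministically in polynomial time, where the boundary lies when a delta may also delete, and whether a dichotomy holds with number restrictions.

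\end{document}
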